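# Herdability of Signed Trees of Arbitrary Depth and of Networks with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is herdable if its state can be steered into the interior of the positive orthant. For undirected signed trees with one leader, De Pasquale and Valcher characterized herdability up to depth two and gave a sufficient layer condition for larger depths. We extend their characterization to every depth. For arbitrary weights, the criterion is an explicit linear feasibility problem. It reduces to two conditions on pairs of edge signs for nonresonant trees, which include all trees of depth at most two and almost all weightings of every tree. No such reduction holds for all trees, because trees of depth three can encode any system of strict homogeneous linear inequalities.

Beyond trees, we show that the layer condition is necessary and sufficient for herdability under all weight magnitudes in any graph in which a single leader reaches all nodes and every node has a negative self-loop. For connected undirected graphs without self-loops and with any set of leaders, we characterize the sign patterns that admit herdable weights, and show that recognizing them is NP-complete.

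## 1 Introduction

In many networked systems the purpose of control is to raise every state variable above a threshold. Concentrations of chemical species, population sizes and levels of support for a proposal are typical examples. Controllability is more than such tasks require. The appropriate notion is herdability, introduced by Ruf, Egerstedt and Shamma [10]. It becomes delicate when cooperative and antagonistic links coexist, since an input that raises one agent may then lower another.

Several graph conditions for herdability are known. In [10], directed out-branchings are treated completely, and sufficient conditions are given for *sign herdability*, that is, herdability of all systems with a given sign pattern. Conditions based on walks are obtained in [11], graph partitions are used in [12], and leader selection in structurally balanced networks is studied in [6]. Pradeep and Tripathy [8] propose a graphical test for the existence of herdable weights on a signed digraph, where opposite arcs are weighted independently. They consider temporal networks in [9].

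The work closest to ours is by De Pasquale and Valcher [2]. For undirected trees with one leader, they prove that herdability holds if the edges between any two consecutive distance layers share a sign [2, Prop. 6]. They give a necessary and sufficient condition when the depth is at most two [2, Prop. 11]. They also suggest looking for conditions that depend on signs alone.

In this paper we remove the bound on the depth and obtain exact sign conditions.

- For undirected trees with one leader, Proposition 9 gives an exact criterion for all depths and all weights. Our main result, Theorem 11, gives a combinatorial criterion for nonresonant trees. It contains [2, Prop. 11] and covers almost all weights on every tree. Theorem 16 shows that, without nonresonance, no criterion examining a bounded number of branches at a time exists, even at depth three.
- For arbitrary graphs in which one leader reaches all nodes and every node has a negative self-loop, Theorem 4 shows that the layer condition of [2] is necessary and sufficient for sign herdability.
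- For connected undirected graphs without self-loops and with any leader set, Theorem 7 determines when herdable symmetric weights exist.

Section 2 collects notation and basic facts. Section 3 treats directed graphs with self-loops, Section 4 undirected graphs with several leaders, and Section 5 trees. Section 6 concludes, and three technical lemmas are proved in the Appendix.

Some of our tools have a history. The twin classes of Section 5 form a weighted equitable partition, in the spirit of [12]. The role of eigenvalues shared by branches of a tree goes back to Parter [7] and was used for controllability in [4]. Lemma 18 spreads out the diagonal of a matrix so that the other entries become a perturbation, as in additive inverse eigenvalue problems [3]. Lemma 20 uses the classical reconstruction of a matrix from interlacing spectra [1].

## 2 Preliminaries and herdability of a pair $(A,B)$

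We write $[k,n]$ for $\{k,\dots,n\}$ and $\mathbf e_i$ for the $i$-th canonical vector. The $i$-th entry of $\mathbf x$ is $x_i$ or $[\mathbf x]_i$. The notation $\mathbf x\ge0$ ($\mathbf x\gg0$) means that all entries are nonnegative (positive). A nonzero vector is *unisigned* if it does not have entries of opposite signs.

The graph $\mathcal G(A)$ of $A\in\mathbb R^{n\times n}$ has node set $[1,n]$, and an arc of weight $[A]_{ij}$ from $j$ to $i$ whenever $[A]_{ij}\neq0$. It is undirected if $A=A^\top$. The weight of a walk is the product of its arc weights. The columns of $B$ are the vectors $\mathbf e_\ell$ with $\ell$ in a nonempty set $\mathcal L$ of *leaders*. The other nodes are *followers*.

We let $\mathcal Q(A)$ be the set of matrices with the same entrywise signs $(+,-,0)$ as $A$, and $\mathcal Q_s(A)$ the set of its symmetric members. "Almost all" refers to Lebesgue measure on the weights.

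**Definition 1.** The continuous-time or discrete-time system described by $(A,B)$ is *herdable* if, from every initial state and for every $h>0$, some input brings all state entries to values at least $h$ at a common finite time.

The reachable subspace is
$$\mathcal K:=\operatorname{Im}\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}.$$
An *obstruction* is a nonzero vector $\mathbf y\ge0$ in $\mathcal K^\perp$, that is, one with $\mathbf y^\top A^jB=0$ for all $j\geq 0$.

**Proposition 2** ([10, Cor. 1], [2, Prop. 2], [8, Prop. 2]). *The following are equivalent: $(A,B)$ is herdable; $\mathcal K$ contains a vector $\mathbf x\gg0$; there is no obstruction.*

The last equivalence is Gordan's theorem of the alternative. If $A=A^\top$, then $\mathcal K^\perp$ is $A$-invariant and is the span of the eigenvectors of $A$ that vanish on $\mathcal L$.

When $B=\mathbf e_1$ and node 1 reaches every node, we denote by $\mathcal F_d$, $d\in[0,k]$, the *layer* of nodes at distance $d$ from node 1. The largest distance $k$ is the *depth*. The *layer condition* requires that, for each $d\in[1,k]$, all arcs from $\mathcal F_{d-1}$ to $\mathcal F_d$ have the same sign.

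## 3 Herdability of pairs $(A,B)$ with $\mathcal G(A)$ a directed graph with self-loops and a single leader

In this section $A$ is any real matrix and $B=\mathbf e_1$. We assume that the leader reaches every node, which is necessary for herdability. The diagonal of $A$ describes the internal dynamics of the agents, and we ask when herdability holds whatever these dynamics are.

Let $\mathbf v_d$ be the restriction of $A^d\mathbf e_1$ to $\mathcal F_d$. Its entry at node $i$ is the total weight of the shortest walks from 1 to $i$, so it does not depend on the diagonal of $A$. These vectors have no zero entries if the graph is a tree or is structurally balanced, and for almost all weights on any graph.

**Theorem 3.** *Suppose that $\mathbf v_0,\dots,\mathbf v_k$ have no zero entries. Then $(A+D,\mathbf e_1)$ is herdable for every real diagonal matrix $D$ if and only if every $\mathbf v_d$ is unisigned.*

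*Proof.* Sufficiency is the triangularity argument of [2]. Let $\mathbf y\ge0$ be nonzero, let $\mathcal F_d$ be the first layer on which it does not vanish, and let $\mathbf y_d$ be its restriction to that layer. The vector $(A+D)^d\mathbf e_1$ vanishes beyond $\mathcal F_d$. Hence $\mathbf y^\top(A+D)^d\mathbf e_1=\mathbf y_d^\top\mathbf v_d\ne0$, and $\mathbf y$ is not an obstruction.

Conversely, suppose that $\mathbf v_d$ has entries of both signs. Choose $\mathbf y$ zero on the layers before $\mathcal F_d$, positive elsewhere, and such that $\mathbf y_d^\top\mathbf v_d=0$. By Lemma 18 in the Appendix, $\mathbf y$ is an obstruction for $(A+D,\mathbf e_1)$ for some diagonal $D$. $\square$

The same lemma characterizes sign herdability when every agent is self-regulated.

**Theorem 4.** *Suppose that all diagonal entries of $A$ are negative. Then $(A',\mathbf e_1)$ is herdable for every $A'\in\mathcal Q(A)$ if and only if the layer condition holds. If $A$ is symmetric, the same is true with $\mathcal Q_s(A)$ in place of $\mathcal Q(A)$.*

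*Proof.* For $i\in\mathcal F_d$ we have $[\mathbf v_d]_i=\sum_{j\in\mathcal F_{d-1}}[A]_{ij}[\mathbf v_{d-1}]_j$. Under the layer condition, induction shows that each $\mathbf v_d$ is strictly positive or strictly negative, for all magnitudes. Theorem 3 then applies.

Otherwise, let $d$ be the least index such that the arcs from $\mathcal F_{d-1}$ to $\mathcal F_d$ have both signs. Each of $\mathbf v_0,\dots,\mathbf v_{d-1}$ is strictly positive or strictly negative and does not depend on these arcs. Hence the sum
$$\sum_{i\in\mathcal F_d}[\mathbf v_d]_i=\sum_{i\in\mathcal F_d}\sum_{j\in\mathcal F_{d-1}}[A]_{ij}[\mathbf v_{d-1}]_j$$
has terms of both signs. Rescale these arcs by positive factors, together with the reverse arcs in the symmetric case, so that the sum vanishes. Call the resulting matrix $\tilde A$.

Apply Lemma 18 to $\tilde A$ and the indicator vector of $\mathcal F_d\cup\dots\cup\mathcal F_k$. It gives a diagonal $D$ such that $(\tilde A+D,\mathbf e_1)$ is not herdable. For large $t$, the matrix $A'=\tilde A+D-tI$ has the sign pattern of $A$, and it has the same reachable subspace as $\tilde A+D$. $\square$

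**Remark 5.** The layer condition can be checked in linear time by breadth-first search. The self-loops are needed for its necessity: the loop-free tree of [2, Example 12], with $a<0$ and $bc>0$, violates the condition and is herdable for all magnitudes.

## 4 Herdability of pairs $(A,B)$ with $\mathcal G(A)$ an undirected graph with $m$ leaders

We now ask whether the magnitudes can be chosen so as to obtain herdability. In this section $A$ is symmetric with zero diagonal, $\mathcal G(A)$ is connected, and the leader set is arbitrary.

**Definition 6.** A *guidance map* assigns to each follower $i$ a neighbor $\varphi(i)$ in such a way that:

a) if $\varphi(i)=\varphi(i')=j$, then $[A]_{ij}[A]_{i'j}>0$;

b) iterating $\varphi$ from any follower leads to a leader or to a cycle of length two.

**Theorem 7.** *The pair $(A',B)$ is herdable for some $A'\in\mathcal Q_s(A)$ if and only if a guidance map exists. If a guidance map exists and $\mathcal G(A)$ is a tree, then $(A',B)$ is herdable for almost all $A'\in\mathcal Q_s(A)$.*

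*Proof.* Consider the property
$$\text{there is }\mathbf x\text{ such that }[A'\mathbf x]_i>0\text{ for every follower }i.\tag{1}$$
It says that $\operatorname{Im}A'+\operatorname{Im}B$ contains a strictly positive vector. This subspace contains $\mathcal K$, so (1) is necessary for herdability, as observed in [10, Thm. 2].

We use the following result [5, Lemma 3]: if every node of an undirected graph is reachable from an input, then for almost all symmetric weights all nonzero modes are controllable. For such weights $\mathcal K^\perp=\ker A'\cap\ker B^\top$. Thus $\mathcal K=\operatorname{Im}A'+\operatorname{Im}B$, and (1) is also sufficient. Moreover, (1) is an open condition on $A'$. It therefore suffices to prove the three implications below.

*Property (1) yields a guidance map.* After a small perturbation, $\mathbf x$ has no zero entries. Write $i\to j$ if $i$ is a follower and $[A']_{ij}x_j>0$. Call $\{i,j\}$ mutual if $i\to j$ and $j\to i$. Choose a maximal family of disjoint mutual pairs, and let $S$ consist of their nodes and the leaders. Let $U$ be the set of nodes outside $S$ from which $S$ cannot be reached along arrows. By maximality, $U$ contains no mutual pair. Consider
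$$\sum_{i\in U}|x_i|\,[A'\mathbf x]_i=\sum_{i\in U}\sum_j[A']_{ij}\,x_j\,|x_i|.$$
The terms with $j\notin U$ are nonpositive. An edge inside $U$ contributes two terms of equal modulus that are not both positive. The sum is therefore nonpositive, and (1) forces $U=\emptyset$.

Let $\varphi$ exchange the nodes of each chosen pair, and send every other follower to the next node on a shortest arrow path to $S$. Then b) holds. So does a), because $[A']_{i\varphi(i)}$ has the sign of $x_{\varphi(i)}$.

*A guidance map yields (1) for some $A'$.* Let $\sigma_j=\pm1$ be the common sign of the entries $[A]_{ij}$ with $\varphi(i)=j$, and put $\sigma_j=1$ if there are none. Let $h(i)<n$ be the number of iterations of $\varphi$ needed to reach a leader or a node on a cycle of length two. Give the edge $\{i,\varphi(i)\}$ magnitude $\varepsilon^{h(i)}$, and give all other edges magnitude $\varepsilon^n$, where $0<\varepsilon<1$. At a follower $i$, every edge other than $\{i,\varphi(i)\}$ has magnitude at most $\varepsilon^{h(i)+1}$. Hence $x_j=\sigma_j$ satisfies (1) for small $\varepsilon$.

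*On a tree, a guidance map yields (1) for every $A'$.* Write $j\prec\varphi(i)$ whenever $j\ne\varphi(i)$ is a neighbor of the follower $i$. Suppose that $j_0\prec j_1\prec\dots\prec j_r=j_0$, where $j_t=\varphi(i_t)$ and $j_{t-1}$ is a neighbor of $i_t$. Consecutive $j_t$ differ, and hence so do consecutive $i_t$. Then $j_0,i_1,j_1,\dots,i_r,j_r$ is a closed walk that never backtracks, which is impossible in a tree. So there is a numbering $\nu$ of the nodes that increases strictly along $\prec$. For large $N$, the choice $x_j=\sigma_jN^{\nu(j)}$ satisfies (1). $\square$

**Proposition 8.** *Deciding whether $(A',B)$ is herdable for some $A'\in\mathcal Q_s(A)$ is NP-complete, even for graphs with one leader and depth two.*

*Proof.* A guidance map is a certificate, so the problem is in NP. For hardness, take a Boolean formula in conjunctive normal form whose clauses are nonempty and contain each variable at most once. Create a leader, a node for each variable and a node for each clause. Join the leader to each variable by a positive edge. Join each clause to its variables by edges carrying the signs of the literals.

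A guidance map selects a literal in each clause. By a), it never selects two opposite literals, so the formula is satisfiable. Conversely, given a satisfying assignment, map each variable to the leader and each clause to the variable of one of its true literals. This is a guidance map. $\square$

## 5 Herdability of pairs $(A,B)$ with $\mathcal G(A)$ an undirected tree of arbitrary depth

We now work in the setting of [2, Section 4], with fixed weights.

**Assumption.** $A$ is symmetric with zero diagonal, $\mathcal G(A)$ is a tree, and $B=\mathbf e_1$.

Root the tree at the leader. For a follower $v$, let $v^-$ be its parent and put $a_v:=[A]_{vv^-}$. Distinct nodes with the same parent are *siblings*. Let $T_v$ be the subtree formed by $v$ and its descendants, and let $A_v$ be the corresponding principal submatrix. Let $\Lambda_v$ be the set of eigenvalues of $A_v$ that have an eigenvector not vanishing at $v$. Vectors on $T_v$ are extended by zeros when needed.

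For a follower $v$ and $\lambda\in\Lambda_v$, project $\mathbf e_v$ orthogonally onto $\ker(\lambda I-A_v)$. The entry of the projection at $v$ is positive. Rescale the projection so that this entry is $1/a_v$, and call the result $\mathbf w_{v,\lambda}$.

**Proposition 9.** *Under the Assumption, $\mathcal K$ is the set of solutions of*
$$\mathbf w_{u,\lambda}^\top\mathbf x=\mathbf w_{v,\lambda}^\top\mathbf x\qquad\text{for all siblings }u,v\text{ and all }\lambda\in\Lambda_u\cap\Lambda_v.\tag{2}$$
*Hence $(A,B)$ is herdable if and only if (2) has a strictly positive solution.*

*Proof.* We have $A\mathbf w_{v,\lambda}=\lambda\mathbf w_{v,\lambda}+\mathbf e_{v^-}$. Each difference $\mathbf w_{u,\lambda}-\mathbf w_{v,\lambda}$ arising in (2) is therefore an eigenvector vanishing at the leader, and lies in $\mathcal K^\perp$. We prove by induction on the depth that these differences span $\mathcal K^\perp$. Depth zero is trivial.

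Let $A\mathbf z=\lambda\mathbf z$ and $z_1=0$. For each child $c$ of the leader, the restriction $\mathbf z^c$ of $\mathbf z$ to $T_c$ lies in $\ker(\lambda I-A_c)$. Also $\sum_ca_cz_c=0$, and $z_c=0$ if $\lambda\notin\Lambda_c$. If $\lambda\in\Lambda_c$, subtract $a_cz_c\mathbf w_{c,\lambda}$ from $\mathbf z^c$. In either case we are left with a vector of $\ker(\lambda I-A_c)$ that vanishes at $c$. By induction, applied to $T_c$ with leader $c$, it is a combination of differences. The sum of the subtracted vectors is also such a combination, since its coefficients $a_cz_c$ add up to zero. $\square$

To obtain a criterion that can be read from the tree, we need four notions.

**Definition 10.**

- The *type* of a node is defined from the leaves upwards. For a type $\tau$, let $s_\tau(v)$ be the sum of $a_c^2$ over the children $c$ of $v$ of type $\tau$. The type of $v$ is the function $\tau\mapsto s_\tau(v)$. In particular, all leaves have the same type.
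- Two followers are *twins* if they have the same type and their parents coincide or are twins. This partitions the nodes into *twin classes*, with the leader forming a class of its own.
- A node $v$ is *active* if every child $c$ of $v$ has an active child $g$ with $a_ca_g<0$. In particular, leaves are active.
- The tree is *nonresonant* if $\Lambda_u\cap\Lambda_v\subseteq\{0\}$ for all siblings $u,v$ of different types.

**Theorem 11.** *Under the Assumption, if $(A,B)$ is herdable, then*

*i) $a_ua_v>0$ whenever $u$ and $v$ are twins;*

*ii) $a_ua_v>0$ whenever $u$ and $v$ are active siblings.*

*If the tree is nonresonant, then $(A,B)$ is herdable if and only if i) and ii) hold.*

*Proof.* Let $p_v$ be the weight of the path from the leader to $v$, with $p_1=1$. For a twin class $C$, put $\mathbf f_C:=\sum_{v\in C}p_v\mathbf e_v$. Let $\mathcal W$ be the span of these vectors.

We first show that $\mathcal K\subseteq\mathcal W$. The children of the nodes of $C$ form a union of twin classes $C'$. If $C\neq\{1\}$ has type $\tau$, the parents of its nodes lie in one class $C^-$. The children of $u\in C^-$ that belong to $C$ are exactly its children of type $\tau$, and $s_\tau(u)$ has the same value $s_C$ for all $u\in C^-$. Since $p_v=a_vp_{v^-}$, we obtain
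$$A\mathbf f_C=s_C\,\mathbf f_{C^-}+\sum_{C'}\mathbf f_{C'},$$
where the first term is absent for $C=\{1\}$. Thus $\mathcal W$ is $A$-invariant. It contains $\mathbf e_1$, so it contains $\mathcal K$.

*Necessity.* If $\mathcal W$ contains a strictly positive vector, then $p_v$ has constant sign on each twin class. The same is then true of $a_v=p_v/p_{v^-}$, which gives i).

Suppose next that $u,v$ are active siblings with $a_ua_v<0$. Let $\mathbf y^u,\mathbf y^v$ be the vectors of Lemma 19 a). The nonzero vector $\mathbf y=\mathbf y^u/|a_u|+\mathbf y^v/|a_v|$ is nonnegative and satisfies $A\mathbf y=0$ and $y_1=0$. It is an obstruction, so ii) is necessary.

*Sufficiency.* We start with an observation. Let $A\mathbf z=\lambda\mathbf z$ with $\mathbf z\ne0$ and $z_1=0$. Take a node closest to the leader at which $\mathbf z$ is nonzero, and let $r$ be its parent. Then $\mathbf z$ vanishes at $r$ and at the parent of $r$, if there is one. The eigenvalue equation at $r$ reads $\sum_{c:\,c^-=r}a_cz_c=0$. Hence $r$ has children $u,v$ such that
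$$a_uz_u>0>a_vz_v,\qquad \mathbf z|_{T_u}\in\ker(\lambda I-A_u),\qquad \mathbf z|_{T_v}\in\ker(\lambda I-A_v).\tag{3}$$

Now let the tree be nonresonant and satisfy i), and suppose that $\mathbf y$ is an obstruction. We show that ii) fails.

By i) and induction on the distance from the leader, every $\mathbf f_C$ is unisigned. The supports of these vectors partition the nodes. The orthogonal projection of $\mathbf y$ onto $\mathcal W$,
$$\hat{\mathbf y}=\sum_C\frac{\mathbf f_C^\top\mathbf y}{\mathbf f_C^\top\mathbf f_C}\,\mathbf f_C,$$
is therefore nonnegative and nonzero. Since $\mathcal K\subseteq\mathcal W$, it belongs to the $A$-invariant subspace $\mathcal W\cap\mathcal K^\perp$.

Let $\mathbf z$ be an eigenvector in this subspace, with eigenvalue $\lambda$, and take $r,u,v$ as in (3). If $u$ and $v$ had the same type, they would be twins. We would then have $a_uz_u=\xi p_ra_u^2$ and $a_vz_v=\xi p_ra_v^2$ for a common $\xi$, contradicting (3). So their types differ. Since $\lambda\in\Lambda_u\cap\Lambda_v$, nonresonance gives $\lambda=0$.

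As $A$ is symmetric, it follows that $A$ vanishes on $\mathcal W\cap\mathcal K^\perp$. In particular $A\hat{\mathbf y}=0$. Applying (3) to $\hat{\mathbf y}\ge0$ gives siblings $u,v$ with $a_u>0>a_v$ and $\hat y_u,\hat y_v>0$. Both are active by Lemma 19 b), so ii) fails. $\square$

The next result describes the scope of the theorem.

**Proposition 12.** *Every tree of depth at most two is nonresonant. A tree of any depth is nonresonant for almost all weights.*

*Proof.* If the depth is at most two, the type of a follower $v$ is determined by $s(v):=\sum_{c:\,c^-=v}a_c^2$. The subtree $T_v$ is a star or a single node, so the nonzero eigenvalues of $A_v$, if any, are $\pm\sqrt{s(v)}$. This proves the first claim.

For the second, fix siblings $u,v$. If $u$ is a leaf, then $\Lambda_u=\{0\}$. Otherwise, multiplying the weights inside $T_u$ by $t>0$ multiplies the eigenvalues of $A_u$ by $t$ and leaves $A_v$ unchanged. Only finitely many $t$ produce a common nonzero eigenvalue. The set of weights with such an eigenvalue is semialgebraic, hence measurable. It has measure zero by Fubini's theorem, using polar coordinates for the weights of $T_u$. $\square$

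**Corollary 13.** *Under the Assumption, if ii) fails, then $(A',B)$ is herdable for no $A'\in\mathcal Q_s(A)$. If ii) holds, it is herdable for almost all $A'\in\mathcal Q_s(A)$. Which case occurs can be decided from the signs in $O(n)$ time.*

*Proof.* Activity depends only on signs and is computed in one pass from the leaves to the root. The first claim follows from Theorem 11.

For almost all weights, the tree is nonresonant and $s(u)\neq s(v)$ for all siblings $u,v$ that are not both leaves. The paths from the leader to two distinct twins separate at two siblings of the same type. For these weights, distinct twins are therefore sibling leaves. Since leaves are active, ii) implies i), and Theorem 11 applies. $\square$

**Remark 14.** At depth at most two, the only active followers are leaves, so i) implies ii). The twins are the nodes of $\mathcal F_1$ with equal values of $s(v)$, and the children of such nodes. Thus i) is exactly the condition of [2, Prop. 11].

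Suppose instead that the depth is arbitrary and all leaves lie in the last layer. Choosing magnitudes with $s(v)=1$ at every other node makes each layer a twin class. For these trees, the sufficient layer condition of [2, Prop. 6] is thus also necessary for herdability under all magnitudes, even without self-loops.

**Example 15.** Consider the tree formed by the path $1,2,3$ with weights $1,w$, where $w>0$, and the path $1,4,5,6$ with weights $1,-3,4$. It has depth three and violates the layer condition. There are no distinct twins, and the active followers are $3,4,6$, so i) and ii) hold. Since $\Lambda_2=\{\pm w\}$ and $\Lambda_4=\{0,\pm5\}$, the pair is herdable for every $w\ne5$.

For $w=5$, the vector $\mathbf y=3\mathbf e_3+5\mathbf e_5$ satisfies $A\mathbf y=15\mathbf e_2-15\mathbf e_4+20\mathbf e_6$ and $A^2\mathbf y=25\mathbf y$. It is an obstruction, so nonresonance cannot be dropped from Theorem 11.

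If a leaf 7 is joined to the leader by a negative edge, then nodes 4 and 7 violate ii), and no choice of magnitudes gives herdability.

One might hope to cover resonant trees by adding further pairwise conditions. The next result rules this out. A *branch* is a subtree $T_c$ with $c\in\mathcal F_1$, together with its edge to the leader.

**Theorem 16.** *Let $G\in\mathbb R^{p\times q}$ have no zero rows. There are $p$ branches, each with $2q+2$ followers and at most one negative edge, with the following property. For every nonempty $J\subseteq[1,p]$, the branches indexed by $J$, attached to one leader, form a tree of depth three. This tree is herdable if and only if some $\mathbf x\in\mathbb R^q$ satisfies $[G\mathbf x]_i>0$ for all $i\in J$.*

*Proof.* Choose $\mathbf t$ such that $G\mathbf t$ has no zero entries. Choose a basis $\mathbf t_1,\dots,\mathbf t_q$ so close to $\mathbf t$ that every $G\mathbf t_l$ has the signs of $G\mathbf t$. Put $\mathbf t_0:=\mathbf t_1+\dots+\mathbf t_q$ and
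$$\rho_{il}:=\frac{[G\mathbf t_l]_i}{2[G\mathbf t_0]_i},\qquad \mu_l:=l+1,\qquad l\in[0,q].$$
Then $\rho_{il}>0$, $\sum_l\rho_{il}=1$ and $\rho_{i0}=1/2$. For each $i$, Lemma 20 gives numbers $\lambda_{ij}$, a vector $\mathbf b_i=(b_{i0},\dots,b_{iq})^\top$ and a matrix $M_i$. We give $b_{i0}$ the sign of $[G\mathbf t_0]_i$ and take $b_{ij}>0$ for $j\ge1$.

Branch $i$ has a top node, joined to the leader with weight 1. This node has $q+1$ children, joined to it with weights $b_{i0},\dots,b_{iq}$. For $j\ge1$, the $j$-th child has one child of its own, joined with weight $\sqrt{\lambda_{ij}}$.

Let $A$ be the matrix of the tree associated with $J$. Let $\bar A$ be its principal submatrix on the followers, and let $\mathbf a$ be the indicator vector of the top nodes. By [2, Prop. 16], $(A,\mathbf e_1)$ is herdable if and only if $(\bar A,\mathbf a)$ is.

The vectors $\bar A^{2h}\mathbf a$ are supported on $\mathcal F_1\cup\mathcal F_3$, and $\bar A^2\mathbf a$ is strictly positive there. The vectors $\bar A^{2h+1}\mathbf a$ are supported on $\mathcal F_2$, where their block in branch $i$ is $M_i^h\mathbf b_i$. Hence the tree is herdable if and only if some real polynomial $f$ satisfies
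$$f(M_i)\mathbf b_i\gg0\qquad\text{for all }i\in J.\tag{4}$$

Put $\mathbf x(f):=\sum_{l=0}^qf(\mu_l)\mathbf t_l$. By interpolation, every vector of $\mathbb R^q$ has this form. Formula (7) of Lemma 20 gives
$$[f(M_i)\mathbf b_i]_0=\frac{b_{i0}}{2[G\mathbf t_0]_i}\,[G\mathbf x(f)]_i,\tag{5}$$
where the first factor is positive. So (4) implies that the inequalities are solvable.

Conversely, suppose that $[G\mathbf x(f)]_i>0$ for all $i\in J$. Choose a polynomial $f_*$ with $f_*(\mu_0)=-1$ and $f_*(\mu_l)=1$ for $l\ge1$. Then $\mathbf x(f_*)=0$ and $\sum_l\rho_{il}f_*(\mu_l)=0$. For $j\geq1$, formula (7) and the identity $\sum_l\rho_{il}/(\mu_l-\lambda_{ij})=0$ give
$$[f_*(M_i)\mathbf b_i]_j=b_{ij}\lambda_{ij}\sum_l\frac{\rho_{il}f_*(\mu_l)}{\mu_l-\lambda_{ij}}=\frac{b_{ij}\lambda_{ij}}{\lambda_{ij}-1}>0.$$
Adding a large positive multiple of $f_*$ to $f$ leaves (5) unchanged and makes all other entries positive. This gives (4). $\square$

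**Remark 17.** Take for $G$ the identity matrix $I_{p-1}$ followed by the row $(-1,\dots,-1)$. For every $p\ge2$, this gives a tree of depth three with $p$ branches that is not herdable, although every nonempty proper subfamily of its branches is. At depth two, Theorem 11 shows that failure of herdability is always visible in one or two branches. Two is therefore the largest depth at which herdability can always be tested on a bounded number of branches at a time.

## 6 Conclusions

We have characterized herdability of undirected trees of any depth with one leader. The criterion is a linear feasibility problem in general, and two pairwise sign conditions in the nonresonant case. We have also given exact conditions for herdability under all magnitudes, for single-leader graphs with negative self-loops at all nodes, and under some magnitudes, for connected loop-free undirected graphs with any leaders.

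Two questions on herdability under all magnitudes are not settled here. The first concerns loop-free trees of depth at least three whose leaves lie in different layers. The second is the extension of Theorem 4 to several leaders.

## Appendix

The first lemma turns a single orthogonality relation into orthogonality to the whole reachable subspace, by changing only the diagonal of $A$.

**Lemma 18.** *In the setting of Section 3, let $d\in[1,k]$, and suppose that $\mathbf v_0,\dots,\mathbf v_{d-1}$ have no zero entries. Let $\mathbf y$ be nonzero exactly on $\mathcal F_d\cup\dots\cup\mathcal F_k$, with $\mathbf y^\top A^d\mathbf e_1=0$. Then there is a real diagonal matrix $D$ such that $\mathbf y^\top(A+D)^j\mathbf e_1=0$ for all $j\ge0$.*

*Proof.* Put $\mathcal C_h:=\mathcal F_h$ for $h<d$ and $\mathcal C_d:=\mathcal F_d\cup\dots\cup\mathcal F_k$. Let $Q_h$ be the coordinate projector onto $\mathcal C_h$, and put $H:=\sum_{h=0}^dhQ_h$. For $(\varepsilon,\delta)$ near the origin of $\mathbb R\times\mathbb R^n$, define
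$$M:=H+\operatorname{diag}(\delta)+\varepsilon A,\qquad P_h:=\frac1{2\pi\mathrm i}\oint_{|z-h|=1/3}(zI-M)^{-1}dz.$$
The spectral projectors $P_h$ are real and depend analytically on $(\varepsilon,\delta)$. They commute with $M$, sum to $I$, and equal $Q_h$ when $\varepsilon=0$. We shall find $\varepsilon>0$ and $\delta$ such that
$$(M-hI)P_h\mathbf e_1=0\quad(h<d),\qquad \mathbf y^\top P_d(M-dI)=0.\tag{6}$$

Define $\Phi(\varepsilon,\delta)\in\mathbb R^n$ by
$$\Phi_i:=\begin{cases}\varepsilon^{-h}\,[(M-hI)P_h\mathbf e_1]_i,& i\in\mathcal C_h,\ h<d,\\[2pt] [\mathbf y^\top P_d(M-dI)]_i,& i\in\mathcal C_d.\end{cases}$$
With $R:=(zI-H-\operatorname{diag}(\delta))^{-1}$, we have $(zI-M)^{-1}=\sum_{j\ge0}\varepsilon^j(RA)^jR$, uniformly on the contours. Let $i\in\mathcal C_h$ with $h<d$. The entry $[(RA)^jR\mathbf e_1]_i$ vanishes for $j<h$. For $j=h$ it equals
$$\sum_{\omega}\frac{\operatorname{weight}(\omega)}{\prod_{l=0}^h(z-l-\delta_{i_l})},$$
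where $\omega=(i_0,\dots,i_h)$ ranges over the shortest walks from $1$ to $i$. Its only possible pole inside the $h$-th contour is $z=h+\delta_i$.

The matrix $(M-hI)P_h$ is obtained by inserting the factor $z-h$ in the integral defining $P_h$. Thus $\Phi_i$ extends analytically to $\varepsilon=0$, and the residue theorem gives $\Phi_i(0,\delta)=\delta_i\gamma_i(\delta)$, where
$$\gamma_i(\delta)=\sum_\omega\frac{\operatorname{weight}(\omega)}{\prod_{l<h}(h-l+\delta_i-\delta_{i_l})},\qquad \gamma_i(0)=\frac{[\mathbf v_h]_i}{h!}\ne0.$$
For $i\in\mathcal C_d$ we have $\Phi_i(0,\delta)=\delta_iy_i$, with $y_i\ne0$.

Hence $\Phi(0,0)=0$, and the Jacobian of $\Phi$ with respect to $\delta$ at the origin is diagonal and invertible. By the implicit function theorem, there are arbitrarily small $\varepsilon>0$ and $\delta$ with $\Phi(\varepsilon,\delta)=0$. Fix them so that $\|P_h-Q_h\|_2<1$ for all $h$.

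For $h<d$, the vector $\mathbf x=(M-hI)P_h\mathbf e_1$ satisfies $P_h\mathbf x=\mathbf x$ and $Q_h\mathbf x=0$. So $\mathbf x=(P_h-Q_h)\mathbf x$, which forces $\mathbf x=0$. The same argument applies to the row vector $\mathbf y^\top P_d(M-dI)$. This proves (6).

Put $c_h:=\mathbf y^\top P_h\mathbf e_1$. By (6), with the convention $0^0=1$,
$$\mathbf y^\top M^j\mathbf e_1=\sum_{h=0}^dh^jc_h\qquad\text{for all }j\ge0.$$
The left side vanishes for $j<d$, because of the support of $\mathbf y$. For $j=d$ it equals $\varepsilon^d\mathbf y^\top A^d\mathbf e_1=0$. These $d+1$ equations form a nonsingular Vandermonde system, so all $c_h$ are zero. Therefore $\mathbf y^\top M^j\mathbf e_1=0$ for every $j$. It remains to take $D:=(H+\operatorname{diag}(\delta))/\varepsilon$, for which $A+D=M/\varepsilon$. $\square$

**Lemma 19.** *Under the Assumption of Section 5, let $v$ be a follower.*

*a) If $v$ is active, there is a vector $\mathbf y^v\ge0$, supported on $T_v$, with $y^v_v=1$ and $A\mathbf y^v=a_v\mathbf e_{v^-}$.*

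*b) If $A_v\mathbf y=0$ for some $\mathbf y\ge0$ with $y_v>0$, then $v$ is active.*

*Proof.* We prove both parts by induction on the depth of $T_v$.

a) For each child $c$ of $v$, choose an active child $g(c)$ with $a_ca_{g(c)}<0$, and put
$$\mathbf y^v:=\mathbf e_v-\sum_c\frac{a_c}{a_{g(c)}}\,\mathbf y^{g(c)}\ge0.$$
Then $A\mathbf y^v=a_v\mathbf e_{v^-}+\sum_ca_c\mathbf e_c-\sum_ca_c\mathbf e_c=a_v\mathbf e_{v^-}$.

b) Since $T_v$ is bipartite, setting to zero the entries of $\mathbf y$ at odd distance from $v$ preserves $A_v\mathbf y=0$. We do so. At a child $c$ of $v$, the equation reads $a_cy_v+\sum_{g:\,g^-=c}a_gy_g=0$. Hence some child $g$ of $c$ has $y_g>0$ and $a_ca_g<0$. As $y_c=0$, the restriction of $\mathbf y$ to $T_g$ lies in $\ker A_g$, so $g$ is active by induction. $\square$

**Lemma 20.** *Let $\rho_0,\dots,\rho_q>0$ have sum 1, and put $\mu_l=l+1$. There are numbers $0=\lambda_0<\mu_0<\lambda_1<\dots<\lambda_q<\mu_q$, with $\sum_l\rho_l/(\mu_l-\lambda_j)=0$ for $j\ge1$, and a vector $\mathbf b=(b_0,\dots,b_q)^\top$ with nonzero entries of any prescribed signs, such that $M:=\operatorname{diag}\{\lambda_0,\dots,\lambda_q\}+\mathbf b\mathbf b^\top$ satisfies*
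$$[f(M)\mathbf b]_j=b_j\sum_{l=0}^q\frac{\rho_l\,\mu_l}{\mu_l-\lambda_j}\,f(\mu_l)\tag{7}$$
*for every polynomial $f$ and every $j\in[0,q]$.*

*Proof.* The function $r(z):=\sum_l\rho_l/(z-\mu_l)$ decreases from $+\infty$ to $-\infty$ on each interval $(\mu_{j-1},\mu_j)$. Let $\lambda_j$ be its zero there, and let $\lambda_0=0$. Put $\chi(z):=\prod_{l=0}^q(z-\mu_l)$ and $\psi(z):=\prod_{j=0}^q(z-\lambda_j)$. The polynomial $r\chi$ is monic of degree $q$, so $\psi(z)/\chi(z)=z\,r(z)$.

By interlacing, $\chi(\lambda_j)$ has sign $(-1)^{q-j+1}$ and $\psi'(\lambda_j)$ has sign $(-1)^{q-j}$. We may therefore choose $b_j$, with either sign, so that $b_j^2=-\chi(\lambda_j)/\psi'(\lambda_j)$. Partial fractions give
$$1-\sum_j\frac{b_j^2}{z-\lambda_j}=\frac{\chi(z)}{\psi(z)}.$$
The Sherman–Morrison formula now yields
$$[(zI-M)^{-1}\mathbf b]_j=\frac{b_j}{z-\lambda_j}\,\frac{\psi(z)}{\chi(z)}=\frac{b_j\,z\,r(z)}{z-\lambda_j}.$$
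The only poles of this function are the simple poles $\mu_l$, with residues $b_j\rho_l\mu_l/(\mu_l-\lambda_j)$. Cauchy's formula for $f(M)$ gives (7). $\square$
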